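# Interactive Single-Server PIR with Noisy Side Information: The Download Cost up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Private Information Retrieval (PIR) from a single server when the user's side information is a noisy copy of the database. The server stores $K$ i.i.d. messages and follows the protocol. The user has observed the messages through a known finite memoryless channel, and must retrieve one of them with vanishing error while keeping its index perfectly private. Messages are long, interaction is allowed, and only the download is counted. The upload of our scheme is of the order of the database size.

We determine the minimum download for every channel and every $K$, up to a factor that depends only on the distribution of a message symbol. For uniform bits it lies between $\frac12$ and $9$ times $\frac{K-M}{M+1}$ messages, where $M$ is the mutual information between the database and the side information, measured in messages. In general, the download stays bounded as $K$ grows if and only if distinct input symbols have distinct output distributions, and otherwise we find its exact slope in $K$. In contrast, when the channel matrix is invertible, every single-round scheme must download as much as is needed to repair the entire database.

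## I. Introduction

In Private Information Retrieval (PIR), a user fetches one of $K$ messages without letting the server learn which one. With a single server and information-theoretic privacy, the whole database has to be downloaded [1]. Kadhe, Garcia, Heidarzadeh, El Rouayheb and Sprintson [2] showed that side information removes this barrier. A user who holds $M$ random messages, whose identities the server does not know, needs to download only $\lceil K/(M+1)\rceil$ messages.

Their scheme cancels known messages from sums, so the user must know some of the data exactly. Side information that was overheard on a wireless channel, or that has gone out of date, is often not of this kind. Every symbol may be wrong, and the user does not know which ones are. Cancellation then seems hopeless, since a sum of many noisy bits is almost pure noise. The known cost in this setting, established for one round and short queries, is the cost of correcting all $K$ messages [3].

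In this paper, we ask which memoryless side information makes single-server PIR cheap, and by how much. We show that with interaction, noisy side information about uniform bits is worth as much as clean secret messages of the same information content, up to a constant factor. The next example gives the idea.

**Example 1 (retrieval with decoys).** Let $X_1,\dots,X_K$ be $t$-bit messages, and let the user hold copies $Y_1,\dots,Y_K$ in which each bit is flipped independently with probability $\delta$.

1. *Repair scheme.* The server sends a Slepian–Wolf hash of each message. This costs about $Kt\,h(\delta)$ bits, where $h$ is the binary entropy function.
2. *Decoy scheme.* Imagine that the server holds two independent noisy copies of each $X_k$. One is $Y_k$, the other is a decoy, and only the user knows which is which. The user points to the decoy of the desired message $X_W$, and to its own copy of every other message. The server returns the XOR of the $K$ selected strings. The pointers reveal nothing about $W$. The user cancels $K-1$ terms *exactly*, and obtains a second independent noisy copy of $X_W$ for $t$ bits, whatever $K$ is. ∎

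Two tasks remain. The decoys must be placed at the server with negligible download and with no leakage at all. The user must also collect enough copies to determine $X_W$.

### A. Our Contributions

We consider i.i.d. messages observed through a known finite memoryless channel, and a server that follows the protocol. Privacy is perfect, and the error probability vanishes as the message length grows.

First, we give upper and lower bounds on the minimum download of interactive schemes. They show that it is bounded in $K$ exactly when the rows of the channel matrix are distinct. For instance, if 10% of the bits in the user's copy of a uniformly random database are wrong, a download of 8 message lengths suffices for every $K$.

Second, we show that the bounds agree, for all channels and all $K$, up to a factor depending only on the symbol distribution. For uniform bits, the cost is within absolute constant factors of $(K-M)/(M+1)$, where $M$ is $K$ times the mutual information per bit. This is the law of [2], multiplied by the fraction $1-M/K$ of the demand that the user is missing. For a binary symmetric channel whose noise tends to zero, the ratio of the private cost to the non-private cost tends to one, uniformly in $K$.

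Third, we show that for an invertible channel matrix, the repair scheme is optimal among single-round schemes. For such channels, unless the copy already determines the database, interaction improves the download by a factor of order $K$.

As in [2], the figure of merit is the download. Unlike the schemes in [2], ours has an upload of the order of the database size, so we claim no saving in total communication. It also uses very long messages, and we make no claim of computational efficiency.

### B. Related Work

The model of [2] has been studied with several servers [4], [5], with uncoded caches [6], and with coded side information [7]. In PIR with preprocessing (see [8]), the user stores hints computed from the database. In all of these, the user knows certain functions of the data exactly.

The closest work on PIR is that of ZivariFard and Chou [3], who treat noisy side information with one round and queries of sublinear length. For one server and one channel, their formula is the cost of the repair scheme. Our Theorem 3 removes the restriction on query length for invertible channels, and Theorems 1 and 2 show that interaction changes the order of the cost. For replicated PIR without side information, interaction does not increase the capacity [9].

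Noise has long been used to build oblivious transfer [10], [11]. The closest construction to our decoys is the recent one in [12], in which the sender decodes two candidate sequences without learning the receiver's choice. In oblivious transfer, public communication is free and leakage only has to vanish. Here we need $K$ candidates, a negligible rate of communication from the server, and leakage exactly zero.

Several of our ingredients have earlier sources. Revealing a hash gradually is the idea of interactive hashing [13], and slicing by likelihood is used for interactive reconciliation in [14]. Our delivery step uses the subset sums of Maddah-Ali and Niesen [15]. Our converse extends the index coding argument of [2], with an auxiliary variable of the kind used by Rao and Prabhakaran [16]. The slope in Theorem 1 is expressed through the dependent part of a random variable, as used by Wolf and Wullschleger [17].

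## II. Problem Formulation

Let $[K]=\{1,\dots,K\}$ with $K\ge2$, and let $\mathbb Z_K$ denote the integers modulo $K$. Logarithms are to base 2.

Let $(\mathsf X,\mathsf Y)$ take values in finite alphabets $\mathcal X\times\mathcal Y$, with input distribution $P_{\mathsf X}$ and channel $P(y|x)$. Both parties know this distribution. We assume that
$$q=|\mathcal X|\ge2,\qquad p=\min_xP_{\mathsf X}(x)>0.$$
The rows of the channel matrix are the distributions $P(\cdot|x)$. For strings, $P_{\mathsf X}(x)$ and $P(y|x)$ denote the product distributions.

The server stores $X=(X_1,\dots,X_K)$ with $X_k\in\mathcal X^t$. The user holds $Y=(Y_1,\dots,Y_K)$ with $Y_k\in\mathcal Y^t$. The $Kt$ symbol pairs are independent copies of $(\mathsf X,\mathsf Y)$. The user also has a demand index $W\in[K]$ and private randomness $\Omega$, independent of each other and of $(X,Y)$.

A scheme has finitely many rounds, each consisting of a query and an answer. We denote the transcript by $\Pi$ and require the following.

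1. Each query lies in a finite alphabet and is a function of $W$, $Y$, $\Omega$ and the preceding transcript. Each answer is a binary string of prescribed length and is a function of $X$ and the preceding transcript. The *download* $d$ is the total length of the answers.
2. *Decodability.* For every $w$, when $W=w$ the user recovers $X_w$ from $(Y,\Omega,\Pi)$ with error probability tending to $0$ as $t\to\infty$.
3. *$W$-privacy.* For every $t$, the distribution of $(X,\Pi)$ given $W=w$ is the same for all $w$.

The *download cost* $D(K)$ is the infimum of $\limsup_{t\to\infty}d/t$ over all such sequences of schemes. We write $D_1(K)$ for the same quantity when there is only one round.

Let $\mathsf Y_1,\mathsf Y_2,\dots$ be outputs of independent uses of the channel on the same input $\mathsf X$. Define
$$H_j=H(\mathsf X|\mathsf Y_1,\dots,\mathsf Y_j),\qquad I_j=H_j-H_{j+1}.$$
The sequence $I_j$ is non-increasing, because $I_j=H(\mathsf Y_{j+1}|\mathsf Y_1,\dots,\mathsf Y_j)-H(\mathsf Y|\mathsf X)$. Let $\mathsf X^*$ be the row $P(\cdot|\mathsf X)$, regarded as a random variable. Finally, let
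$$\rho=\max_{x\ne x'}\sum_y\sqrt{P(y|x)P(y|x')},\qquad \Delta=1-\rho .$$
Thus $\Delta$ is the smallest squared Hellinger distance between the rows of two different inputs. We use the convention $1/0=\infty$.

We will use the Slepian–Wolf theorem [18] in the following form. Let $(A^u,B^u)$ be $u$ independent copies of a finite-valued pair $(A,B)$, and let $R>H(A|B)$. Then there are maps $f$ with $\lceil uR\rceil$ output bits such that $A^u$ can be recovered from $(f(A^u),B^u)$ with error probability tending to $0$ as $u\to\infty$. Applying such a map to every message gives
$$D(K)\le D_1(K)\le KH_1.\tag{1}$$

## III. Main Results

Our first theorem bounds the cost of interactive schemes.

**Theorem 1.** *For every source $(\mathsf X,\mathsf Y)$ as in Section II and every $K$,*
$$\sum_{j=1}^KG(j)\ \le\ D(K)\ \le\ K\,H(\mathsf X|\mathsf X^*)+\Big(\sum_{j\ge1}\sqrt{I_j}\Big)^2,\tag{2}$$
*where*
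$$G(j)=\sup_{\mathsf V}\big[H(\mathsf X|\mathsf V)-j\,I(\mathsf X;\mathsf Y|\mathsf V)\big]$$
*and $\mathsf V$ ranges over finite-valued variables such that $\mathsf V-\mathsf X-\mathsf Y$ is a Markov chain. The series converges. For a fixed source,*
$$D(K)=K\,H(\mathsf X|\mathsf X^*)+O(1).$$
*In particular, $D(K)$ is bounded in $K$ if and only if the rows of the channel matrix are distinct.*

We prove the converse in Section IV-A and the achievability in Sections IV-B and IV-C. In Section V we evaluate the two bounds and obtain the following.

**Theorem 2.** *For every source as in Section II and every $K$,*
$$\frac{p}{8\log q}\,F\le D(K)\le\frac{2q}{p}\,F,\qquad F=H(\mathsf X|\mathsf Y)\min\Big\{K,\frac1\Delta\Big\}.\tag{3}$$
*If $\mathsf X$ is a uniform bit and $M=K\,I(\mathsf X;\mathsf Y)$, then*
$$\frac12\cdot\frac{K-M}{M+1}\le D(K)\le 9\cdot\frac{K-M}{M+1}.\tag{4}$$
*If moreover the channel is binary symmetric with crossover probability $\delta$, then $D(K)/h(\delta)\to1$ as $\delta\to0$, uniformly in $K$.*

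The last theorem, proved in Section VI, shows that interaction is essential.

**Theorem 3.** *If the columns of the channel matrix are linearly independent, then $D_1(K)=K\,H(\mathsf X|\mathsf Y)$, with no restriction on the length of the query.*

For uniform bits and a binary symmetric channel with fixed $0<\delta<1/2$, we therefore have $D_1(K)=Kh(\delta)$, while $D(K)=O(1)$.

## IV. Interactive Problem

We first record how quickly repeated observations identify the input. These are standard Bhattacharyya estimates; see, e.g., [19] for the binary case.

**Proposition 1.** *Let $\rho_*<1$ be the largest value of $\sum_y\sqrt{P(y|x)P(y|x')}$ over pairs of unequal rows, with $\rho_*=0$ if there is no such pair. Then*
$$0\le H_j-H(\mathsf X|\mathsf X^*)\le 2(q-1)\rho_*^{\,j}.$$
*If $\mathsf X$ is a uniform bit, then $H_j\le\rho^j$ and $H_1\ge\rho^2$.*

*Proof.* The outputs depend on $\mathsf X$ only through $\mathsf X^*$. Hence $H_j=H(\mathsf X|\mathsf X^*)+H(\mathsf X^*|\mathsf Y_1,\dots,\mathsf Y_j)$. Every distribution $\pi$ satisfies
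$$H(\pi)\le\log\Big(\sum_a\sqrt{\pi_a}\Big)^2\le2\sum_{a\ne a'}\sqrt{\pi_a\pi_{a'}}.$$
Take $\pi$ to be the posterior of $\mathsf X^*$. The expectation of $\sqrt{\pi_a\pi_{a'}}$ is at most $\sqrt{\Pr(\mathsf X^*=a)\Pr(\mathsf X^*=a')}\,\rho_*^{\,j}$. These square roots sum to at most $q-1$ over $a\neq a'$, which proves the first claim.

For a uniform bit with posterior $(a,1-a)$ after $j$ observations, the expectation of $2\sqrt{a(1-a)}$ is $\rho^j$. The second claim follows from $4a(1-a)\le h(a)\le2\sqrt{a(1-a)}$ and Jensen's inequality. ∎

Since $I_j\le H_j-H(\mathsf X|\mathsf X^*)$, the series in (2) converges.

### A. Converse for Theorem 1

As in [2], privacy means that one transcript must serve $K$ virtual users, one for each demand. Here the queries may carry information about the database, and the next standard lemma controls it. Write $U=(Y,\Omega)$.

**Lemma 1.** *For any fixed demand and any random variable $C$, we have $I(X;U|\Pi,C)\le I(X;U|C)$.*

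*Proof.* Let $\Pi'$ be a prefix of the transcript and let $A$ be the next message. If $A$ is a function of $(X,\Pi')$, then
$$I(X;U|\Pi',C)=I(X,A;U|\Pi',C)\ge I(X;U|\Pi',A,C).$$
The case in which $A$ is a function of $(U,\Pi')$ is symmetric. The lemma follows by induction. ∎

**Lemma 2 (Converse of Theorem 1).** $D(K)\ge\sum_{k=1}^KG(k)$.

*Proof.* Fix auxiliary variables $\mathsf V_1,\dots,\mathsf V_K$. Generate $V_k$ by passing $X_k$ through the memoryless channel $P_{\mathsf V_k|\mathsf X}$, using fresh randomness, and let $V=(V_1,\dots,V_K)$.

By privacy, the distribution of $(X,V,\Pi)$ does not depend on the demand. We can therefore adjoin variables $U^1,\dots,U^K$, conditionally independent given $(X,V,\Pi)$, such that $(X,V,\Pi,U^w)$ is distributed as in an execution with demand $w$. By Fano's inequality, $H(X_w|\Pi,U^w)=o(t)$.

Define
$$C_j=(V,X_1,\dots,X_{j-1}),\qquad \Phi_j=H(X|\Pi,C_j,U^1,\dots,U^j).$$
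Given $U^1$, the answers determine $\Pi$. Thus $H(\Pi|U^1)\le d$, and
$$\Phi_1\ge t\sum_{k=1}^K\big[H(\mathsf X|\mathsf V_k)-I(\mathsf X;\mathsf Y|\mathsf V_k)\big]-d.\tag{5}$$
For $j<K$, the chain rule and Fano's inequality give
$$\Phi_j\le o(t)+\Phi_{j+1}+I(X;U^{j+1}|\Pi,C_{j+1},U^1,\dots,U^j).\tag{6}$$
By conditional independence, the last term is at most $I(X;U^{j+1}|\Pi,C_{j+1})$. By Lemma 1, this is at most
$$I(X;U^{j+1}|C_{j+1})=t\sum_{k>j}I(\mathsf X;\mathsf Y|\mathsf V_k).$$
Finally, $\Phi_K=o(t)$. Summing (6) over $j$ and using (5), we obtain
$$d+o(t)\ge t\sum_{k=1}^K\big[H(\mathsf X|\mathsf V_k)-k\,I(\mathsf X;\mathsf Y|\mathsf V_k)\big].$$
Now optimize each $\mathsf V_k$ separately. ∎

The choices $\mathsf V=\mathsf X^*$ and $\mathsf V$ constant give, respectively,
$$G(j)\ge H(\mathsf X|\mathsf X^*)\ge0,\qquad G(1)\ge H_1.\tag{7}$$

### B. Placing the Decoys

The following lemma is the main step of the achievability proof. Candidates are indexed by $\mathbb Z_K$.

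**Lemma 3.** *For every $\eta>0$ there are a length $s$ and a protocol with the following properties. The server holds $\bar X$ and the user holds $\bar Y$, where $(\bar X,\bar Y)$ consists of $s$ independent copies of $(\mathsf X,\mathsf Y)$. The server is deterministic and sends at most $\eta s$ bits. From $\bar X$ and the transcript $\Gamma$, it computes candidates $Z_0,\dots,Z_{K-1}\in\mathcal Y^s$. The user obtains an index $J\in\mathbb Z_K$. Moreover:*

*(a) $J$ is uniform and independent of $(\bar X,\Gamma)$;*

*(b) $H(Z_J|\bar Y)\le\eta s$;*

*(c) $H(\bar X|\bar Y,Z_{J+1},\dots,Z_{J+j-1})\le s(H_j+\eta)$ for all $j\in[K]$.*

If $H(\mathsf Y|\mathsf X)=0$, the server can compute $\bar Y$. It sets every candidate equal to $\bar Y$, and the user draws $J$ uniformly. We therefore assume that $\mu=H(\mathsf Y|\mathsf X)>0$. We first hide $J$ approximately on a single block, and then remove the remaining leakage.

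**Block Protocol.** The server holds $X^n=x$ and the user holds $Y^n$. All limits below are for $n\to\infty$, with the source and $K$ fixed. Let $L=\lceil\log n\rceil$ and $B=\lceil2n^{3/4}\rceil$. The user draws and sends two independent uniformly random functions
$$\varphi:\mathcal Y^n\to\{0,1\}^{\lceil n\log|\mathcal Y|\rceil},\qquad\psi:\mathcal Y^n\to[n].$$
We call $\psi(y)$ the *name* of $y$.

Take $B$ consecutive half-open intervals of length $n^{-1/12}$, starting at $n\mu-n^{2/3}$. For each interval, the server forms the *layer* of all strings $y$ for which $-\log P(y|x)$ lies in that interval. It numbers the layers so that $|\Lambda_1|\le\dots\le|\Lambda_B|$. It sets $m_\ell=\lfloor\log(|\Lambda_\ell|/L)\rfloor$ if $|\Lambda_\ell|\ge L$, and $m_\ell=0$ otherwise. Thus $m_1\le\dots\le m_B$.

For $\ell=1,\dots,B$, stage $\ell$ consists of three steps.

*Step 1.* The server sends $m_\ell$. The user sends those of the first $m_\ell$ bits of $\varphi(Y^n)$ that it has not yet sent.

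*Step 2.* The server forms the list $\mathcal L_\ell$ of all $y\in\Lambda_\ell$ for which $\varphi(y)$ starts with these $m_\ell$ bits. It announces the set of names of these strings, provided that $K\le|\mathcal L_\ell|\le4L$, the names are distinct, and none of them has been announced before. Otherwise it announces the empty set.

*Step 3.* If $\psi(Y^n)$ is not in the announced set, the user says "continue". Otherwise it draws $J$ uniformly and puts $\psi(Y^n)$ in position $J$ of a $K$-tuple. It fills the other positions with distinct other names from the set, chosen uniformly at random, and sends the tuple. The server lets $Z_j$ be the string of $\mathcal L_\ell$ named in position $j$, and the protocol stops.

If the protocol never stops, all candidates are set to a fixed string and the user draws $J$ uniformly. With its messages padded to fixed lengths, the server sends $O(BL\log n)=o(n)$ bits. By the *posterior* we mean the conditional distribution of $J$ given everything the server has seen.

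**Lemma 4.** *The Block Protocol has the following properties.*

*(i) $\Pr(Z_J=Y^n)\to1$.*

*(ii) The posterior converges in probability to the uniform distribution.*

*(iii) For all $\gamma>0$ and $j\in[K]$, with probability tending to one,*
$$P^{\otimes n}_{\mathsf X|\mathsf Y_1\cdots\mathsf Y_j}\big(X^n\,\big|\,Y^n,Z_{J+1},\dots,Z_{J+j-1}\big)\ge2^{-n(H_j+\gamma)}.\tag{8}$$

*Proof.* (i) Let $E$ be the event that $Y^n$ lies in a layer and that the protocol stops at the stage of this layer. On $E$ we have $Z_J=Y^n$, so it suffices to show that $\Pr(E)\to1$.

The intervals cover $[n\mu-n^{2/3},n\mu+n^{2/3})$. By Chebyshev's inequality, $Y^n$ lies in a layer with probability $1-o(1)$. The probability that it lies in a layer with fewer than $L$ strings is at most $BL\,2^{-n\mu+n^{2/3}}=o(1)$.

Fix $X^n=x$ and $Y^n=y\in\Lambda_\ell$, with $|\Lambda_\ell|\ge L$. Over the choice of $\varphi$, the variable $|\mathcal L_\ell|-1$ is binomial with mean in $[L-1,2L]$. Hence $K\le|\mathcal L_\ell|\le4L$ with probability $1-O(1/L)$.

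All $B$ lists are determined by $(x,y,\varphi)$, whether or not their stages are reached. Those of size at most $4L$ contain at most $4LB$ strings in total. Given that $|\mathcal L_\ell|\le 4L$, the probability over $\psi$ that a string of $\mathcal L_\ell$ shares its name with another of these strings is at most $16L^2B/n=o(1)$. If the list size is in the required range and there is no such collision, then $E$ occurs.

(ii) Fix a view $v$ of the server, consisting of $x,\varphi,\psi$ and the transcript, in which the protocol stops at stage $\ell$ with candidates $z_0,\dots,z_{K-1}$. A user holding $z_j$ would have sent the same hash bits as in $v$, because $z_j\in\mathcal L_\ell$ and the $m_i$ are non-decreasing. It would also have continued at all earlier stages, because its name is new. Therefore
$$\Pr(v,\,J=j,\,E)=\frac{\Pr(x,\varphi,\psi)\,P(z_j|x)}{K(|\mathcal L_\ell|-1)\cdots(|\mathcal L_\ell|-K+1)}.$$
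The $z_j$ lie in one layer, so $\Pr(J=j\,|\,v,E)$ is within a factor $2^{n^{-1/12}}$ of $1/K$. Since $\Pr(E)\to1$, the conditional probability of $E$ given the view tends to one in probability. This proves (ii).

(iii) Let $\Lambda$ be the layer containing $Y^n$. Let $E'$ be the event that $E$ occurs and $P(\Lambda|X^n)\ge1/n$. Then $\Pr(E\setminus E')\le B/n=o(1)$.

Fix $X^n=x$ and $Y^n=y$ such that $N=|\Lambda|\ge K$ and $P(\Lambda|x)\ge 1/n$. Composing $\varphi$ and $\psi$ with a permutation of $\Lambda\setminus\{y\}$ preserves their distribution and the messages of all stages, and it permutes the candidates. Hence all ordered $(K-1)$-tuples of distinct strings of $\Lambda\setminus\{y\}$ are equally likely to occur as $(Z_{J+1},\dots,Z_{J+K-1})$ together with $E$. Each of them has probability at most
$$\frac{1}{(N-1)\cdots(N-K+1)}\le\Big(\frac KN\Big)^{K-1}.$$
For $z\in\Lambda$ we have $1/n\le P(\Lambda|x)\le2NP(z|x)$. It follows that
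$$\Pr\big(E',\,X^n=x,\,Y^n=y,\,Z_{J+i}=z_i\text{ for }1\le i<K\big)\le(2Kn)^{K-1}P_{\mathsf X}(x)P(y|x)\prod_{i=1}^{K-1}P(z_i|x).$$
The right side is a polynomial in $n$ times the distribution of $n$ independent copies of $(\mathsf X,\mathsf Y_1,\dots,\mathsf Y_K)$. Under that distribution, (8) fails with exponentially small probability, by Hoeffding's inequality. This proves (iii). ∎

The posterior is not yet exactly uniform. The candidates have slightly different likelihoods, and the user's name may have matched the list by accident. Rejection sampling can correct this, but describing one posterior exactly may cost the server as much as sending the block. We therefore correct many blocks at once.

An *instance* is a set of blocks, together with $K$ candidate strings held by the server and an index held by the user. We use two operations.

- **Merge.** Take instances whose indices $J_i$ are conditionally independent given the server's view, with posteriors $\pi_i$. The user draws a fresh uniform $J$ and announces all the shifts $e_i=J_i-J$. The new candidate $j$ is the concatenation over $i$ of candidate $j+e_i$ of instance $i$. The new posterior is proportional to $\prod_i\pi_i(j+e_i)$. For every $r$, the new candidate $J+r$ consists of the old candidates $J_i+r$.

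- **Thin.** The server communicates numbers $a_0,\dots,a_{K-1}\in[0,1]$. The user announces "keep" with probability $a_J$, and "discard" otherwise. If the instance is kept, its posterior $\pi$ becomes proportional to $\pi(j)a_j$. If it is discarded, all candidates are replaced by a fixed string and the user draws a fresh uniform index, so the posterior becomes uniform.

The server's own messages are functions of its view, and so do not change any posterior.

*Proof of Lemma 3.* Set
$$c=\lceil\log(q|\mathcal Y|)\rceil+1,\quad N_1=\lceil8cK/\eta\rceil,\quad N_2=2^{2cn},\quad b=3cn,\quad s=nN_1N_2.$$
Note that $N_1$ does not depend on $n$. The protocol has three steps.

*Step 1.* Run the Block Protocol on each of the $N_1N_2$ blocks. All blocks use the same pair $(\varphi,\psi)$, and otherwise use independent randomness.

*Step 2.* Merge the blocks, $N_1$ at a time, into $N_2$ groups. Thin each group as follows, where $\pi$ is its posterior. If $\min\pi\ge1/(2K)$, let $a_j$ be $\min\pi/\pi(j)$ rounded up to a multiple of $2^{-b}$. Otherwise let all $a_j=0$.

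*Step 3.* Merge all the groups. With $\pi$ the resulting posterior, thin using the exact values $a_j=\min\pi/\pi(j)$.

Given $(\varphi,\psi)$, instances on disjoint sets of blocks evolve independently until they are merged. The independence required by Merge therefore holds.

*Exact hiding.* In a group that is kept in Step 2, every $\pi(j)a_j$ lies in $[\min\pi,\ \min\pi+2^{-b}]$. So after Step 2, the largest and smallest posterior probabilities of any group have ratio at most $1+2K2^{-b}$. After the merge in Step 3, this ratio is at most
$$(1+2K2^{-b})^{N_2}=1+o(1).\tag{9}$$
In particular, the final $a_j$ are well defined. The final posterior is exactly uniform, whether the instance is kept or discarded. This proves (a).

*Download.* Step 1 costs $o(s)$ bits. Step 2 costs $N_2K(b+1)\le4cKs/N_1\le\eta s/2$ bits. For Step 3, the posterior after merging satisfies
$$\pi(j)\ \propto\prod_{\text{kept groups }g}\Big[a^{g}_{j+e_g}\prod_{\text{blocks }i\in g}\pi_i(j+e_g+e_i)\Big].$$
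Here $a^g$ is the vector sent for group $g$ in Step 2, and $e_i,e_g$ are the shifts of the two merges. The user knows all of these.

Given $(\varphi,\psi)$, the block posterior $\pi_i$ is a function, known to both parties, of the server's block and that block's transcript. So it suffices for the server to report, for each possible triple
$$(\text{server's block},\ \text{block transcript},\ e_g+e_i),$$
the number of blocks in kept groups that have this triple.

Given the server's block and $(\varphi,\psi)$, a block transcript is determined by $\varphi(Y^n)$, the stopping stage and the tuple of names. Hence, for large $n$, the number of triples is at most
$$q^n\cdot2|\mathcal Y|^n(B+1)n^K\cdot K\le2^{cn}.$$
Each count takes $O(n)$ bits, so the report costs $O(n2^{cn})=o(s)$ bits. From it the user computes every $a_j$ exactly. The total download is at most $\eta s$ for large $n$.

*Entropies.* Since $N_1$ is fixed, Lemma 4(ii) implies that the posterior of a group before thinning tends to uniform in probability. A given group is therefore discarded with probability $o(1)$. By (9), so is the final instance. Thus parts (i) and (iii) of Lemma 4 still hold for each block of the final candidates.

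By (i) and Fano's inequality, each block contributes $o(n)$ to the entropy in (b). Next, take $\gamma=\eta/2$. For given conditioning strings, at most $2^{n(H_j+\gamma)}$ strings $x$ satisfy (8). So each block contributes at most $n(H_j+\eta/2)+o(n)$ to the entropy in (c). Summing over the blocks proves (b) and (c) for large $n$. ∎

The description of $(\varphi,\psi)$ takes $o(s)$ bits, so the user sends at most $(\log|\mathcal Y|+o(1))s$ bits in this protocol.

### C. Achievability for Theorem 1

Fix integers $g_1\ge\dots\ge g_{K-1}\ge0$ with $\sum_jg_j\le K-1$. We arrange that the $j$-th decoy of each message is a string that the user would know under $g_j$ of the other demands. It can then be delivered in a sum of $g_j+1$ terms.

A *pattern* for message $k$ is a tuple $T=(T_1,\dots,T_{K-1})$ of disjoint subsets of $[K]\setminus\{k\}$ with $|T_j|=g_j$. Every message has the same number $\kappa$ of patterns.

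Fix $\eta>0$ and take $s$ from Lemma 3. Split $X_k$ into parts $X_{k,T}$, one for each pattern, with $u$ segments of length $s$ in each part. Thus $t=\kappa us$, and we let $u\to\infty$. For other values of $t$, the boundedly many leftover symbols are sent uncoded.

For one segment and $j\in[K]$, define
$$\theta_j=\tfrac1s\,H(\bar X|\bar Y,\Gamma,J,Z_{J+1},\dots,Z_{J+j-1}).$$
By Lemma 3(c), $\theta_j\le H_j+\eta$. Since $Z_{J+j}$ is a function of $(\bar X,\Gamma,J)$, for $j<K$ we have
$$H(Z_{J+j}|\bar Y,\Gamma,J,Z_{J+1},\dots,Z_{J+j-1})=s(\theta_j-\theta_{j+1}).$$
Hence there are the following Slepian–Wolf maps for $u$ independent segments. Rates are in bits per symbol.

| Map | Rate | Recovers | Given |
|---|---|---|---|
| $f_0$ | $2\eta$ | $Z_J$ | $\bar Y$ |
| $f_j$, $1\le j<K$ | $\theta_j-\theta_{j+1}+\eta$ | $Z_{J+j}$ | $\bar Y,\Gamma,J,Z_{J+1},\dots,Z_{J+j-1}$ |
| $f_K$ | $\theta_K+\eta$ | $\bar X$ | $\bar Y,\Gamma,J,Z_{J+1},\dots,Z_{J+K-1}$ |

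**Decoy and Code PIR Scheme.**

*Step 1.* The parties run the protocol of Lemma 3 independently on every segment of every message.

*Step 2.* For part $(k,T)$, let $r=j$ if $W\in T_j$, and let $r=0$ if $W$ lies in no $T_j$. For each segment of this part, the user sends $\sigma=J-r$. For $1\le j<K$, the server lets $C_{k,T,j}$ be the concatenation of the candidates $Z_{\sigma+j}$ over the $u$ segments of the part.

*Step 3.* For $1\le j<K$, a set $S\subseteq[K]$ of size $g_j+1$, and $k\in S$, let $F_{k,S,j}$ be the concatenation of $f_j(C_{k,T,j})$ over the patterns $T$ of message $k$ with $T_j=S\setminus\{k\}$. By symmetry, its length depends only on $j$. The server sends:

1. $f_0(C_{k,T,j})$ for all $k,T,j$;
2. $\bigoplus_{k\in S}F_{k,S,j}$ for all $j$ and all $S$ of size $g_j+1$;
3. $f_K(X_{k,T})$ for all $k,T$.

**Example 2.** The choice $g=(K-1,0,\dots,0)$ is the decoy scheme of Example 1, followed by a repair of the remaining uncertainty. Its cost approaches $I_1+KH_2$. For $K=3$ and $g=(1,1)$, both decoys of each message are delivered in sums of two terms, and the cost approaches $\frac32(I_1+I_2)+3H_3$. ∎

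**Lemma 5.** *The Decoy and Code scheme satisfies $W$-privacy and decodability. Consequently,*
$$D(K)\le KH_K+\sum_{j=1}^{K-1}\frac{K}{g_j+1}\,I_j.\tag{10}$$

*Proof.* Step 1 does not involve $W$. By Lemma 3(a) and the independence of the segments, the vector of all indices $J$ is uniform and independent of the pair formed by $X$ and the transcript of Step 1. For every demand, the same is then true of the vector of all shifts $\sigma$. Step 3 is a fixed function of the server's view. This proves privacy.

Let $W=w$. If $w\in T_j$, then $C_{k,T,j}$ consists of the candidates $Z_J$, and the user recovers it from $f_0$ and $Y$. Hence, for every $S\ni w$ of size $g_j+1$, it knows $F_{k,S,j}$ for all $k\in S\setminus\{w\}$, and it extracts $F_{w,S,j}$ from the sum. In this way it obtains $f_j(C_{w,T,j})$ for all $T$ and $j$.

For message $w$ we have $r=0$, so $C_{w,T,j}$ consists of the candidates $Z_{J+j}$. The user decodes these for $j=1,\dots,K-1$ in turn, and then decodes $X_{w,T}$ from $f_K$. The number of decodings does not depend on $u$, so the error probability tends to zero.

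Put $\lambda_j=K/(g_j+1)$ for $1\le j<K$, and put $\lambda_0=0$ and $\lambda_K=K$. Each string $f_j(C_{k,T,j})$ appears in exactly one sum, and that sum has $g_j+1$ terms of equal length. Including Step 1, we get
$$\limsup_{t\to\infty}\frac dt\le K\theta_K+\sum_{j=1}^{K-1}\lambda_j(\theta_j-\theta_{j+1})+O(K^2\eta)=\sum_{j=1}^K(\lambda_j-\lambda_{j-1})\theta_j+O(K^2\eta).$$
The coefficients $\lambda_j-\lambda_{j-1}$ are non-negative, so we may replace each $\theta_j$ by $H_j+\eta$. Letting $\eta\to0$ gives (10). ∎

**Corollary 1 (Achievability of Theorem 1).** *The upper bound in (2) holds.*

*Proof.* If all $I_j$ vanish, then $H_1=H(\mathsf X|\mathsf X^*)$ and (1) suffices. Otherwise let
$$\alpha_j=\frac{\sqrt{I_j}}{\sum_{i\ge1}\sqrt{I_i}},\qquad g_j=\max\{\lceil K\alpha_j\rceil-1,\,0\}.$$
The $g_j$ are non-increasing and their sum is less than $K$. When $\alpha_j>0$, we have $K/(g_j+1)\le1/\alpha_j$. For $j\ge K$, we have $\alpha_j\le1/K$, since the $\alpha_j$ are non-increasing and sum to one. By Proposition 1, $H_K=H(\mathsf X|\mathsf X^*)+\sum_{j\ge K}I_j$. Thus (10) gives
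$$D(K)\le K\,H(\mathsf X|\mathsf X^*)+\sum_{j:\,I_j>0}\frac{I_j}{\alpha_j},$$
and the last sum equals $(\sum_j\sqrt{I_j})^2$. ∎

Together with (7), this gives $D(K)=KH(\mathsf X|\mathsf X^*)+O(1)$. Since $p>0$, the slope is zero exactly when the rows are distinct. Theorem 1 is proved.

## V. The Cost up to a Constant Factor

### A. Converse for Theorem 2

For $0\le I\le1$ we have
$$\sum_{j=1}^K\max\{1-jI,0\}\ge\frac{1-I}2\min\Big\{K,\frac1I\Big\}.\tag{11}$$
Indeed, if $KI\le1$, the sum is $K(2-(K+1)I)/2\ge K(1-I)/2$. Otherwise let $m=\lfloor1/I\rfloor$. The sum is then $m-Im(m+1)/2$, which exceeds $(1-I)/(2I)$ by $(1-mI)((m+1)I-1)/(2I)\ge0$.

For a uniform bit, take $\mathsf V$ constant and $I=I(\mathsf X;\mathsf Y)$. Lemma 2, (7) and (11) give
$$D(K)\ge\frac{1-I}{2}\min\Big\{K,\frac1I\Big\}\ge\frac12\cdot\frac{K(1-I)}{1+KI}.$$
This is the lower bound in (4).

For a general source, let $x\ne x'$ attain $\rho$. If $\mathsf X\in\{x,x'\}$, set $\mathsf V=\star$ with probability $p/P_{\mathsf X}(\mathsf X)$. In all other cases set $\mathsf V=\mathsf X$. Then $\Pr(\mathsf V=\star)=2p$, and given $\mathsf V=\star$ the input is uniform on $\{x,x'\}$.

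Let $I'=I(\mathsf X;\mathsf Y|\mathsf V=\star)$. Proposition 1 gives $1-I'\ge\rho^2$. Hence $I'\le2\Delta$, and
$$H_1\ge H(\mathsf X|\mathsf Y,\mathsf V)\ge2p\rho^2.\tag{12}$$
Moreover, $G(j)\ge2p\max\{1-jI',0\}$. By (11),
$$D(K)\ge\frac{p\rho^2}{2}\min\Big\{K,\frac1\Delta\Big\}.$$
If $\rho\ge1/2$, this is at least $pF/(8\log q)$, because $H_1\le\log q$. If $\rho<1/2$, then $F\le2H_1$, and (7) gives $D(K)\ge H_1\ge F/2$. This proves the lower bound in (3).

### B. Achievability for Theorem 2

If $\rho=1$, the upper bounds in (3) and (4) follow from (1). Assume that $\rho<1$, so that $H(\mathsf X|\mathsf X^*)=0$. By Proposition 1, $H_j\le C\rho^j$, where $C=2(q-1)$ in general and $C=1$ for a uniform bit.

Let $\tau=(1+\rho)/2$. We apply the Cauchy–Schwarz inequality with the weights $(1-\tau)\tau^{j-1}$, and then sum by parts. Theorem 1 gives
$$D(K)\le\sum_{j\ge1}\frac{I_j}{(1-\tau)\tau^{j-1}}=\frac{H_1}{1-\tau}+\sum_{j\ge2}\frac{H_j}{\tau^{j-1}}\le\frac{2(H_1+C\rho^2)}{\Delta}.\tag{13}$$
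By (12), the right side is at most $(2q/p)H_1/\Delta$. Combining this with (1) proves the upper bound in (3).

For a uniform bit, $\rho^2\le H_1=1-I$, so $\Delta\ge I/2$. Then (1) and (13) give
$$D(K)\le(1-I)\min\Big\{K,\frac8I\Big\}\le9\cdot\frac{K(1-I)}{1+KI}.$$
This is the upper bound in (4).

For the binary symmetric channel, $H_1=h(\delta)$ and $\rho=2\sqrt{\delta(1-\delta)}$. We use (7), together with $I_1\le H_1$ and $I_j\le\rho^j$ in (2), to obtain
$$h(\delta)\le D(K)\le\Big(\sqrt{h(\delta)}+\frac{\rho}{1-\sqrt\rho}\Big)^2 .$$
Since $\rho^2/h(\delta)\to0$ as $\delta\to0$, the proof of Theorem 2 is complete. ∎

## VI. Single-Round Problem

The achievability for Theorem 3 is (1). For the converse, we show that a single query that hides the demand from the server also hides it from an observer who knows $Y$.

**Lemma 6 (Converse of Theorem 3).** *If the columns of the channel matrix are linearly independent, then $D_1(K)\ge KH_1$.*

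*Proof.* Let $Q$ be the query and $A$ the answer. Let $\beta_w(\xi|y)$ be the probability that $Q=\xi$, given $Y=y$ and $W=w$. Every database $x$ has positive probability, so privacy gives
$$\sum_yP(y|x)\big[\beta_w(\xi|y)-\beta_{w'}(\xi|y)\big]=0\quad\text{for all }x,\xi,w,w'.$$
A Kronecker power of a matrix with independent columns again has independent columns. Hence $\beta_w=\beta_{w'}$, and the distribution of $(X,Y,Q,A)$ does not depend on the demand.

For each demand, $\Omega$ is conditionally independent of $(X,A)$ given $(Y,Q)$. Fano's inequality therefore gives $H(X_w|Y,Q,A)=o(t)$ for every $w$, under this one common distribution. Thus
$$KtH_1=H(X|Y,Q)\le H(A)+\sum_{w=1}^KH(X_w|Y,Q,A)\le d+o(t).\qquad∎$$

## VII. Conclusion

We studied single-server PIR with memoryless noisy side information, perfect privacy and vanishing error. For interactive schemes, we found the exact slope of the download cost in the number of messages, and the cost itself up to a factor depending only on the symbol distribution. The benefit of side information discovered in [2] does not require the user to know any symbol with certainty. For invertible channels, however, it does require interaction.

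The exact value of $D(K)$ remains open, even for the binary symmetric channel. So do the number of rounds and the amount of upload needed for bounded download. Our privacy proof assumes that the server follows the protocol, and it would be interesting to know the cost against a server that may deviate.
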